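# Stability of Distributed Event-Based State Estimation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muehlebach and Trimpe consider a discrete-time linear plant controlled by agents that broadcast measurements according to local event triggers. Their main stability theorem states that the differences between the agents' estimates are input-to-state stable, for every communication pattern, if two positive definite matrices satisfy a finite family of strict Lyapunov inequalities. This note proves the theorem under the same hypotheses with one application of the triangle inequality to the smaller of two weighted norms. The resulting explicit estimate implies the original one, once a constant in the latter is corrected. Direct proofs are also given for closed-loop stability, which additionally requires stable centralized controller and observer dynamics, and for the performance bound, which requires further matrix inequalities, identical estimates, and bounded zero-mean i.i.d. noise.

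## I. Introduction

Event-based estimation saves network resources by sending a measurement only when it differs enough from its prediction. If several agents each run a copy of the estimator, the copies may disagree because of initialization, rounding, or transmission errors. Their difference, the *inter-agent error*, obeys a switched linear system whose mode is the set of transmitting agents.

Muehlebach and Trimpe [1] base their design on matrix inequalities that render this error input-to-state stable (ISS). We regard this result, [1, Thm. V.1], as their main theorem, since all their stability certificates rest on it. The proof in [1] follows a mode-dependent quadratic form along a trajectory. It expands the increment, bounds a cross term, completes a square with an auxiliary parameter, tunes that parameter, iterates, and finally takes square roots.

The proof herein uses one fixed function, the minimum of two weighted norms. The hypotheses and the triangle inequality give a scalar linear recursion for it in a single line, and iterating that line proves the theorem. No cross term appears, and the previous mode is never tracked. The other stability and performance theorems of [1] are proved as well. No result of [1] is used.

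*Related Work:* The case of a common Lyapunov matrix is treated in [2], whose proof is invoked again in [3, Lemma 1]. Mode-dependent quadratic Lyapunov functions for arbitrary switching are developed in [4]. We are not aware of a second published proof of [1, Thm. V.1], but two can be assembled from the literature on switched systems.

The first chains the inequalities along a path in a graph to bound all matrix products, as in [5, Thm. 2.4] or [6, Prop. 2.2], and then inserts these bounds into the variation-of-constants formula. Additive disturbances in this graph setting are studied in [7]. The proof herein needs no paths, matrix products, or matrix solution formula.

The second is the closest to ours. Ahmadi, Jungers, Parrilo, and Roozbehani observed that, under inequalities of the present type, the minimum of the quadratic forms is a common Lyapunov function for the undisturbed system [5, Cor. 3.4]; see also [8]. One can verify this decrease, show separately that the square root of the minimum is globally Lipschitz, and then apply the standard robustness argument found, for example, in the proof of [9, Thm. 2]. For a single norm, that argument is the triangle inequality, as in [10, Prop. 9].

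Thus, neither the minimum nor the use of unsquared norms is new. The simplification comes from the fact that the Lyapunov matrix used after a step depends only on the current mode. One can therefore pass to that matrix's norm *before* separating the disturbance, which makes the Lipschitz estimate unnecessary. The saving over [1] is substantial, whereas the saving over the second assembled proof is this one step.

*Outline:* Secs. II–IV specify the model, the stability notion, and the error equations. The short proof and its consequences are in Sec. V. Sec. VI treats performance, Sec. VII gives an example, and Sec. VIII concludes. Statements carry the same numbers as in [1].

## II. Architecture

The model is that of [1]. The Euclidean norm and its induced norm are written $|\cdot|$, and $|x|_P:=\sqrt{x^{\mathsf T}Px}$ for $P>0$. A matrix is *Schur* if its spectral radius is less than one.

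### A. Networked Control System

Agent $i\in\{1,\dots,N\}$ applies $u_i$ to, and reads $y_i$ from, the plant

$$
\begin{aligned}
x(k)&=Ax(k-1)+\sum_{i=1}^N B_iu_i(k-1)+v(k-1),\\
y_i(k)&=C_ix(k)+w_i(k),
\end{aligned}\tag{1}
$$

with state $x(k)\in\mathbb R^n$. The agent has a feedback gain $F_i$, an observer gain $L_i$, and a symmetric positive definite threshold $\Delta_i$. Let $B$ and $L$ be the block rows formed by the $B_i$ and $L_i$. Let $C$, $F$, and $w$ be the block columns formed by the $C_i$, $F_i$, and $w_i$. We abbreviate

$$
G:=A+BF,\qquad \hat A:=(I-LC)A,\qquad \Delta:=\operatorname{diag}(\Delta_1,\dots,\Delta_N).
$$

### B. Distributed Event-Based State Estimation

*1) Event Generator:* From its estimate $\hat x_i(k-1)$, agent $i$ predicts the next state as $G\hat x_i(k-1)$. Its scaled innovation and the set of transmitting agents are

$$
q_i(k):=\Delta_i^{-1}\big(y_i(k)-C_iG\hat x_i(k-1)\big),\qquad
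\mathcal I(k):=\{i:|q_i(k)|\ge1\}.
$$

*2) State Estimator:* The prediction is corrected with all broadcast measurements,

$$
\hat x_i(k)=G\hat x_i(k-1)+\sum_{j\in\mathcal I(k)}L_j\big(y_j(k)-C_jG\hat x_i(k-1)\big)+d_i(k),\tag{2}
$$

where the disturbance $d_i$ accounts for imperfections of the implementation.

*3) Distributed Control:* The applied inputs are $u_i(k)=F_i\hat x_i(k)$.

## III. Problem Formulation

Following [11], a system with state $\zeta$ and input $h$ is ISS if there are $\beta\in\mathcal{KL}$ and $\kappa\in\mathcal K$ such that all solutions satisfy

$$
|\zeta(k)|\le\beta(|\zeta(0)|,k)+\kappa\big(\sup\nolimits_t|h(t)|\big),\qquad k\ge0.
$$

Here $\mathcal K$ consists of the continuous, strictly increasing functions vanishing at zero. A function in $\mathcal{KL}$ is of class $\mathcal K$ in its first argument and nonincreasing with limit zero in its second. We require $\beta$ and $\kappa$ to be independent of the sequence $\mathcal I(k)$.

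The goal is to derive ISS of the inter-agent error, and then the closed-loop guarantees, directly from the matrix inequalities of [1].

## IV. Closed-Loop Dynamics

Let $e_i:=x-\hat x_i$, $\epsilon_{ji}:=\hat x_j-\hat x_i$, and $d_{ji}:=d_j-d_i$. Subtracting two copies of (2) cancels the measurements and leaves

$$
\epsilon_{ji}(k)=A_{\rm cl}(\mathcal I(k))\,\epsilon_{ji}(k-1)+d_{ji}(k),\qquad
A_{\rm cl}(S):=\Big(I-\sum_{j\in S}L_jC_j\Big)G.\tag{3}
$$

Let $s(k)$ have the blocks $q_j(k)$ for $j\notin\mathcal I(k)$ and zero blocks otherwise, and put $\xi:=L\Delta s$. The trigger ensures $|s(k)|^2\le N$.

By (1), the prediction error of agent $i$ is

$$
x(k)-G\hat x_i(k-1)=Ae_i(k-1)+\sum_{j=1}^NB_jF_j\epsilon_{ji}(k-1)+v(k-1).
$$

Extend the sum in (2) to all $j$ and subtract the added terms, each of which equals $L_j\big(\Delta_jq_j(k)+C_jG\epsilon_{ji}(k-1)\big)$. This gives

$$
\begin{aligned}
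e_i(k)={}&\hat Ae_i(k-1)+\sum_{j=1}^NE_j(k)\epsilon_{ji}(k-1)\\
&+(I-LC)v(k-1)-Lw(k)+\xi(k)-d_i(k),
\end{aligned}\tag{4}
$$

where $E_j(k):=(I-LC)B_jF_j+\mathbf 1_{\{j\notin\mathcal I(k)\}}L_jC_jG$ takes at most two values. Finally,

$$
x(k)=Gx(k-1)-\sum_{i=1}^NB_iF_ie_i(k-1)+v(k-1).\tag{5}
$$

As in [1, Fig. 2], the inputs of (4) are $\epsilon_{ji},v,w,d_i,\xi$. The closed loop has the state $(x,e_1,\dots,e_N)$ and the inputs $v,w,d_1,\dots,d_N,\xi$. Since $|\xi(k)|\le\sqrt N\,|L\Delta|$, closed-loop ISS implies bounded trajectories whenever $v$, $w$, and the $d_i$ are bounded.

## V. Stability Analysis

### A. Stability of the Inter-Agent Error

Set $m(S):=1$ for $S\ne\emptyset$ and $m(\emptyset):=2$. With this notation, (6) below consists of exactly the four families of inequalities in [1, Eq. (16)].

**Theorem V.1.** *Let symmetric positive definite matrices $P_1,P_2$ satisfy*

$$
A_{\rm cl}(S)^{\mathsf T}P_{m(S)}A_{\rm cl}(S)-P_l<0
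\quad\text{for all } S\subseteq\{1,\dots,N\},\ l\in\{1,2\}.\tag{6}
$$

*Then the inter-agent error (3) is ISS. More precisely, there is $\rho\in(0,1)$ such that, for every communication pattern,*

$$
|\epsilon_{ji}(k)|\le\sqrt{\bar\sigma/\underline\sigma}\,\Big(\rho^k|\epsilon_{ji}(0)|+\sum_{t=0}^{k-1}\rho^t|d_{ji}(k-t)|\Big),\tag{7}
$$

*where $\underline\sigma$ and $\bar\sigma$ are the smallest and largest among the eigenvalues of $P_1$ and $P_2$.*

*Proof.* Let $\varphi(x):=\min\{|x|_{P_1},|x|_{P_2}\}$. The inequalities (6) are strict and finite in number, so they still hold with $\rho^2P_l$ in place of the subtracted term $P_l$, for some $\rho\in(0,1)$. Since they hold for both $l$, we have $|A_{\rm cl}(S)x|_{P_{m(S)}}\le\rho\varphi(x)$. By the triangle inequality, for all $S$, $x$, and $d$,

$$
\varphi\big(A_{\rm cl}(S)x+d\big)\le\big|A_{\rm cl}(S)x+d\big|_{P_{m(S)}}\le\rho\,\varphi(x)+\sqrt{\bar\sigma}\,|d|.\tag{8}
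$$

Iterating (8) along (3) and using $\sqrt{\underline\sigma}\,|x|\le\varphi(x)\le\sqrt{\bar\sigma}\,|x|$ gives (7). The sum in (7) is at most $\sup_t|d_{ji}(t)|/(1-\rho)$, which proves ISS. ∎

**Remark.** The proof works for any $\rho\in(0,1)$ such that $A_{\rm cl}(S)^{\mathsf T}P_{m(S)}A_{\rm cl}(S)\le\rho^2P_l$ for all $S$ and $l$. This shows that nothing is lost quantitatively.

Let $\bar\lambda<0$ be the largest eigenvalue of the left-hand sides of (6). The estimate [1, Eq. (22)] has the form (7) with rate $\sqrt a$ and a factor $\sqrt{b/\underline\sigma}$ in front of the sum, where $b\ge\bar\sigma$. Its constant should read $a=1+(\bar\lambda+\alpha)/\bar\sigma$, with $0<\alpha<-\bar\lambda$. (The printed denominator is $\underline\sigma$; see Sec. VII.) Since

$$
A_{\rm cl}(S)^{\mathsf T}P_{m(S)}A_{\rm cl}(S)\le P_l+\bar\lambda I\le(1+\bar\lambda/\bar\sigma)P_l\le aP_l,
$$

the choice $\rho=\sqrt a$ is admissible, and (7) implies the corrected estimate.

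*1) Conditions with fewer inequalities:* The choice $P_1=P_2$ gives the following special case.

**Corollary V.2.** *If some $P>0$ satisfies $A_{\rm cl}(S)^{\mathsf T}PA_{\rm cl}(S)<P$ for all $S\subseteq\{1,\dots,N\}$, then (3) is ISS.*

The condition of [1] whose size is linear in $N$ follows by averaging. For $P>0$, define the affine map

$$
\mathcal M(Z):=\begin{pmatrix}P&PZ\\Z^{\mathsf T}P&P\end{pmatrix}.
$$

By a Schur complement, $\mathcal M(Z)>0$ is equivalent to $Z^{\mathsf T}PZ<P$.

**Corollary V.3.** *Let $P>0$ and a symmetric matrix $H$ satisfy $H\ge\mathcal M(G)>0$ and $\mathcal M((I-L_jC_j)G)>\frac{N-1}{N}H$ for $j=1,\dots,N$. Then (3) is ISS.*

*Proof.* For $Z_j:=(I-NL_jC_j)G$, the affinity of $\mathcal M$ gives

$$
\mathcal M(Z_j)=N\mathcal M\big((I-L_jC_j)G\big)-(N-1)\mathcal M(G)>0.
$$

The matrix $A_{\rm cl}(S)$ is the average of $N$ matrices, namely $Z_j$ for each $j\in S$ and $G$ for each $j\notin S$. Hence $\mathcal M(A_{\rm cl}(S))>0$, and Cor. V.2 applies. ∎

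### B. Stability of the Agent Error

The proof of Thm. V.1 does not use the particular form of $A_{\rm cl}(S)$. If $M$ is Schur, then $P:=\sum_{t\ge0}(M^t)^{\mathsf T}M^t$ satisfies $M^{\mathsf T}PM=P-I<P$. The same proof therefore provides $c>0$ and $\rho\in(0,1)$ such that every solution of $\zeta(k)=M\zeta(k-1)+h(k)$ obeys

$$
|\zeta(k)|\le c\Big(\rho^k|\zeta(0)|+\sum_{t=0}^{k-1}\rho^t|h(k-t)|\Big).\tag{9}
$$

**Lemma V.4.** *The agent error (4), with the inputs listed in Sec. IV, is ISS if and only if $\hat A$ is Schur.*

*Proof.* If $\hat A$ is Schur, apply (9) and note that the $E_j(k)$ are uniformly bounded. Conversely, ISS with zero inputs gives $\hat A^ke_i(0)\to0$ for every $e_i(0)$. ∎

### C. Stability of the Closed-Loop System

The last step is the usual cascade argument (cf. [12]), written out for completeness.

**Theorem V.5.** *If $G$ is Schur and the systems (3) and (4) are ISS, then the closed loop is ISS with respect to $v,w,d_1,\dots,d_N,\xi$. In particular, this holds if (6) is satisfied and $G$ and $\hat A$ are Schur.*

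*Proof.* Let $r$ be the norm of the initial closed-loop state and $D$ the supremum norm of the stacked inputs. Call a signal $h$ *dominated* if $|h(k)|\le\beta(r,k)+\kappa(D)$ for some $\beta\in\mathcal{KL}$ and $\kappa\in\mathcal K$ that do not depend on the trajectory. Sums, one-step delays, and multiplication by uniformly bounded matrices preserve this property.

If $h$ in (9) is dominated and $|\zeta(0)|\le r$, splitting the sum at $t=k/2$ gives

$$
|\zeta(k)|\le c\rho^kr+\frac{c}{1-\rho}\Big(\beta(r,k/2)+\rho^{k/2}\beta(r,0)+\kappa(D)\Big),
$$

so $\zeta$ is dominated too.

The inputs are dominated. So are the $\epsilon_{ji}$, because (3) is ISS, $|\epsilon_{ji}(0)|\le2r$, and $|d_{ji}(k)|\le2D$. By Lemma V.4, $\hat A$ is Schur, so (4) shows that each $e_i$ is dominated. As $G$ is Schur, (5) shows that $x$ is dominated. ∎

## VI. Performance Analysis

As in [1], performance is evaluated for $d_i=0$ and identical initial estimates, so that $\epsilon_{ji}\equiv0$. For given matrices $\hat C,\hat D_{21},\hat D_{22}$, the output and its power are

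$$
z(k):=\hat Ce_i(k-1)+\hat D_{21}w(k)+\hat D_{22}v(k-1),\qquad
\|z\|_{\mathcal P}:=\limsup_{K\to\infty}\Big(\frac1K\sum_{k=1}^K|z(k)|^2\Big)^{1/2}.
$$

The upper limit agrees with the limit used in [1] whenever the latter exists.

**Theorem VI.1.** *Let $d_i=0$ for all $i$, and let the initial estimates coincide. Let the vectors $(w(k),v(k-1))$, $k\ge1$, be bounded, zero mean, and i.i.d., with possibly singular covariance $\operatorname{diag}(W,V)$. Put*

$$
\hat B_2:=\begin{bmatrix}-LW^{1/2}&(I-LC)V^{1/2}\end{bmatrix},\qquad
\hat D_2:=\begin{bmatrix}\hat D_{21}W^{1/2}&\hat D_{22}V^{1/2}\end{bmatrix}.
$$

*Suppose that symmetric matrices $P,Q,X$ and a scalar $\gamma$ satisfy*

$$
\begin{pmatrix}I&0&\hat C\\0&P&P\hat A\\\hat C^{\mathsf T}&\hat A^{\mathsf T}P&P\end{pmatrix}>0,\qquad
\begin{pmatrix}I&0&\hat D_2\\0&P&P\hat B_2\\\hat D_2^{\mathsf T}&\hat B_2^{\mathsf T}P&X\end{pmatrix}>0,\tag{10}
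$$

$$
\begin{pmatrix}Q&\hat AQ&L\Delta&0\\Q\hat A^{\mathsf T}&Q&0&Q\hat C^{\mathsf T}\\\Delta L^{\mathsf T}&0&I&0\\0&\hat CQ&0&\gamma I\end{pmatrix}>0.\tag{11}
$$

*Then $\|z\|_{\mathcal P}<\sqrt{N\gamma}+\sqrt{\operatorname{tr}X}$ almost surely.*

*Proof.* See the Appendix. ∎

The proof keeps the decomposition of [1] into a trigger part and a noise part. Where [1] cites $\mathcal H_2$ and $\mathcal H_\infty$ theorems, it sums two dissipation inequalities in the classical manner of [13], so no transfer functions are needed.

## VII. Example

Take $L=0$ and $G=\operatorname{diag}(0,0.9)$, so that $A_{\rm cl}(S)=G$ for every $S$.

For $P_1=P_2=I$, the rate $\rho=0.9$ is admissible. Equality holds in (7) whenever $\epsilon_{ji}(0)$ and all $d_{ji}(k)$ are nonnegative multiples of $(0,1)^{\mathsf T}$. The estimate can thus be attained.

For $P_1=P_2=\operatorname{diag}(1,10)$, the left-hand side of (6) is $\operatorname{diag}(-1,-1.9)$, so $\bar\lambda=-1$ and $\underline\sigma=1$. With $\alpha=1/4$, the formula $a=1+(\bar\lambda+\alpha)/\underline\sigma$ printed in [1] would give the decay rate $1/2$. However, $\epsilon_{ji}(k)=(0,0.9^k)^{\mathsf T}$ is an undisturbed solution. The correction in Sec. V-A is therefore needed, although the statement of [1, Thm. V.1] is unaffected.

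## VIII. Conclusion

Under the matrix inequalities (6), every communication pattern contracts the smaller of two weighted norms. Together with the triangle inequality, this yields the recursion (8), from which the main stability theorem of [1] follows with explicit constants. The closed-loop and performance results follow by elementary arguments under their respective additional hypotheses.

## References

[1] M. Muehlebach and S. Trimpe, "Distributed event-based state estimation for networked systems: An LMI approach," *IEEE Trans. Autom. Control*, vol. 63, no. 1, pp. 269–276, 2018. Numbering refers to the extended version, arXiv:1707.01659.

[2] M. Muehlebach and S. Trimpe, "LMI-based synthesis for distributed event-based state estimation," in *Proc. American Control Conf.*, 2015, pp. 4060–4067.

[3] S. Trimpe, "Event-based state estimation: An emulation-based approach," arXiv:1703.08342, 2017.

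[4] J. Daafouz, P. Riedinger, and C. Iung, "Stability analysis and control synthesis for switched systems: A switched Lyapunov function approach," *IEEE Trans. Autom. Control*, vol. 47, no. 11, pp. 1883–1887, 2002.

[5] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, no. 1, pp. 687–717, 2014. arXiv:1111.3427.

[6] M. Philippe, R. Essick, G. Dullerud, and R. M. Jungers, "Stability of discrete-time switching systems with constrained switching sequences," *Automatica*, vol. 72, pp. 242–250, 2016. arXiv:1503.06984.

[7] N. Athanasopoulos, K. Smpoukis, and R. M. Jungers, "Invariance in constrained switching systems," arXiv:1702.00598, 2017.

[8] M. Philippe, N. Athanasopoulos, D. Angeli, and R. M. Jungers, "On path-complete Lyapunov functions: Geometry and comparison," arXiv:1712.00381, 2017.

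[9] J. Daafouz, J. Lohéac, C. Morărescu, and R. Postoyan, "Discrete-time conewise linear systems with finitely many switches," arXiv:2406.12530, 2024.

[10] H. Gernandt, P. Schmitz, M. C. Honecker, and K. Worthmann, "Data informativity for robust feedback rectification of switched linear systems," arXiv:2611.27278, 2026.

[11] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, no. 6, pp. 857–869, 2001.

[12] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Autom. Control*, vol. 34, no. 4, pp. 435–443, 1989.

[13] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[14] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, pp. 357–367, 1967.

## Appendix: Proof of Thm. VI.1

The diagonal blocks of (10) and (11) show that $P>0$, $Q>0$, and $\gamma>0$.

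Let $\Sigma:=\operatorname{diag}(W,V)$, and let $\eta(k)$ be the image of $(w(k),v(k-1))$ under the pseudoinverse of $\Sigma^{1/2}$. The $\eta(k)$ are bounded, zero mean, and i.i.d., with $\mathbb E[\eta\eta^{\mathsf T}]\le I$. A zero-mean random vector lies almost surely in the range of its covariance, so $\Sigma^{1/2}\eta(k)=(w(k),v(k-1))$ almost surely.

By (4), we may thus write $e_i=f+g$ and $z=z_1+z_2$, where

$$
\begin{aligned}
f(k)&=\hat Af(k-1)+L\Delta s(k),& f(0)&=e_i(0),& z_1(k)&=\hat Cf(k-1),\\
g(k)&=\hat Ag(k-1)+\hat B_2\eta(k),& g(0)&=0,& z_2(k)&=\hat Cg(k-1)+\hat D_2\eta(k).
\end{aligned}
$$

*Trigger part:* Evaluate the quadratic form of (11) at the vector

$$
\big(Q^{-1}f(k),\ -Q^{-1}f(k-1),\ -s(k),\ \gamma^{-1}z_1(k)\big).
$$

The off-diagonal blocks contribute $-2|f(k)|_{Q^{-1}}^2-2\gamma^{-1}|z_1(k)|^2$. Adding the diagonal blocks gives

$$
\gamma^{-1}|z_1(k)|^2\le|f(k-1)|_{Q^{-1}}^2-|f(k)|_{Q^{-1}}^2+|s(k)|^2.
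$$

Summing over $k$ and using $|s(k)|^2\le N$ yields $\|z_1\|_{\mathcal P}^2\le N\gamma$. This holds for each realization, so the dependence of $s$ on the noise plays no role.

*Noise part:* Taking Schur complements of the block $\operatorname{diag}(I,P)$ in (10) gives

$$
\hat C^{\mathsf T}\hat C+\hat A^{\mathsf T}P\hat A<P,\qquad
Y:=\hat D_2^{\mathsf T}\hat D_2+\hat B_2^{\mathsf T}P\hat B_2<X.
$$

The first inequality shows that $\hat A$ is Schur, so (9) bounds $g$ by a deterministic constant. On expanding the squares, it also gives

$$
|z_2(k)|^2+|g(k)|_P^2\le|g(k-1)|_P^2+\mu(k),\tag{12}
$$

where

$$
\mu(k):=\eta(k)^{\mathsf T}Y\eta(k)+2g(k-1)^{\mathsf T}\big(\hat C^{\mathsf T}\hat D_2+\hat A^{\mathsf T}P\hat B_2\big)\eta(k).
$$

The vector $g(k-1)$ is a function of $\eta(1),\dots,\eta(k-1)$. Conditionally on these variables, $\mu(k)$ therefore has the constant mean

$$
\tau:=\operatorname{tr}\big(Y\,\mathbb E[\eta\eta^{\mathsf T}]\big)\le\operatorname{tr}Y<\operatorname{tr}X.
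$$

Hence the $\mu(k)-\tau$ are martingale differences, bounded in absolute value by some constant $c_0>0$. For such a sequence, Azuma's inequality [14] states that, for every $\delta>0$,

$$
\Pr\Big(\Big|\frac1K\sum_{k=1}^K(\mu(k)-\tau)\Big|\ge\delta\Big)\le2\exp\Big(-\frac{K\delta^2}{2c_0^2}\Big).
$$

By the Borel–Cantelli lemma, the averages of $\mu$ converge to $\tau$ almost surely. Summing (12) then gives $\|z_2\|_{\mathcal P}^2\le\tau<\operatorname{tr}X$ almost surely.

Finally, Minkowski's inequality yields, almost surely,

$$
\|z\|_{\mathcal P}\le\|z_1\|_{\mathcal P}+\|z_2\|_{\mathcal P}<\sqrt{N\gamma}+\sqrt{\operatorname{tr}X}.\qquad∎
$$
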